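# A SHORT PROOF OF FINITE TERMINATION FOR AN AFFINE SCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear programming (LP) problem that is primal nondegenerate and has a unique optimal solution. A theorem of Wei says that the long-step affine scaling method, with a sufficiently small stopping tolerance, identifies the optimal basis in finitely many iterations. This paper gives a short, self-contained proof, valid for every strictly positive feasible starting point and every step fraction in $(0,1)$. The main step is a one-line estimate showing that the increments of the dual estimates are summable. When the feasible region is unbounded, the stopping rule must also check that its output is feasible, and an example shows that this check cannot be omitted.

## § 1. Introduction

An interior point method never reaches a vertex, but it yields an exact solution as soon as it reveals an optimal basis. Wei [10] proposed reading this basis from the multiplier estimates of the affine scaling method. His main result, Theorem 4.4, says that this succeeds in finitely many iterations if the problem is primal nondegenerate and its optimal solution is unique. His proof expands the estimates in a matrix series near the optimum. It takes the hardest step, convergence of the iterates to that optimum, from a second paper [11].

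The method is due to Dikin [3], whose convergence proof for short steps is presented in [8]. Barnes [2] and Vanderbei, Meketon and Freedman [9] also assume dual nondegeneracy, which asks more than uniqueness of the optimum. Gonzaga [4] treats long steps under primal nondegeneracy alone.

The shortest earlier route that I know under Wei's hypotheses starts from the inequality

$$\|x^{k+1}-x^k\|\le C\,(c^Tx^k-c^Tx^{k+1}) \tag{1.1}$$

of Tseng and Luo [7]. It also underlies the simplified proofs of Monteiro, Tsuchiya and Wang [5] and of Saigal [6]; see [1, § 3] for an account. Summing (1.1) shows that the iterates converge, and nondegeneracy then gives convergence of the multipliers. Inequality (1.1) holds even for degenerate problems, but it needs a separate combinatorial or determinantal proof.

The present paper applies the summation to the dual estimates instead. The inequality needed there, (3.5) below, follows at once from the fact that a step leaves each variable with at least a fixed fraction of its value. Thus (1.1), the convergence of the primal iterates and the series expansion all drop out of the proof. Only compactness and the Pythagorean theorem take their place, and no result from the references is used.

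The idea of summing against the decrease of the objective comes from the work just cited. The descent estimate (3.4) and the sign argument that ends § 3 are classical [2, 8, 9]. The step I have not seen elsewhere is (3.5), although I have not been able to consult the full texts of [4] and [11].

Section 2 bounds the error of a dual estimate. Section 3 proves that the multipliers converge. Section 4 deduces Wei's theorem and also deals with premature stopping, which [10] does not discuss. On a bounded feasible region the theorem holds for the algorithm exactly as printed. On an unbounded region the printed rule can accept an infeasible point, so a feasibility check is added.

## § 2. Optimality Conditions and Dual Estimates

This section fixes the notation and proves one estimate. The LP problem is

$$\text{Minimize } c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A$ is an $m\times n$ matrix of rank $m<n$. Let $S$ be the feasible region, and write $D=\operatorname{diag}(x)$ for $x\in S$. All norms are Euclidean. Primal nondegeneracy is used in Wei's form.

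**Definition.** *Condition F holds if $S$ is nonempty and $AD^2A^T$ is nonsingular for every $x\in S$.*

Nonsingularity of $AD^2A^T$ means that the columns of $A$ with $x_i>0$ span $R^m$.

**Standing assumptions.** Throughout the paper, condition F holds, the problem has a unique optimal solution $x^*$, and a point $x^0\in S$ with $x^0>0$ is given. We put

$$L=\{x\in S:\ c^Tx\le c^Tx^0\}.$$

If $v=c-A^Ty$, then

$$v^Tx=c^Tx-b^Ty\qquad(x\in S). \tag{2.1}$$

In particular, if $v\ge0$, then any $x\in S$ with $v^Tx=0$ is optimal.

The dual estimate and the multiplier estimate at $x\in S$ are

$$y(x)=(AD^2A^T)^{-1}AD^2c,\qquad v(x)=c-A^Ty(x).$$

These definitions give

$$AD^2v(x)=0,\qquad\text{and hence}\qquad c^TD^2v(x)=\|Dv(x)\|^2. \tag{2.2}$$

**Theorem 2.1.** *Under the standing assumptions there is a $\sigma>0$ such that*

$$\sigma\|y(x)-y\|\le\|D(c-A^Ty)\|\qquad\text{for all }x\in L,\ y\in R^m. \tag{2.3}$$

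The proof uses one lemma.

**Lemma 2.2.** *If $r\ge0$, $Ar=0$ and $c^Tr\le0$, then $r=0$. The set $L$ is compact.*

*Proof.* The point $x^*+r$ is optimal, so $r=0$ by uniqueness. The set $L$ is closed. If it contained points $x$ with $\|x\|\to\infty$, any limit point of $x/\|x\|$ would be such a vector $r$ of norm one. ∎

*Proof of Theorem 2.1.* By condition F, the continuous function $\|DA^Tu\|$ is positive on the compact set $\{(x,u):x\in L,\ \|u\|=1\}$. Let $\sigma>0$ be its minimum. In the decomposition

$$D(c-A^Ty)=Dv(x)+DA^T\big(y(x)-y\big),$$

the two terms on the right are orthogonal by (2.2). The left side is therefore at least as long as the second term, whose length is at least $\sigma\|y(x)-y\|$. ∎

## § 3. Algorithm and Convergence of the Multipliers

This section recalls the iteration and proves that its multipliers converge. The normalization of the search direction in [10] cancels against the step length, leaving the following form.

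**Algorithm A.** Fix $\alpha\in(0,1)$. For $k=0,1,\dots$:

(1) Compute $D_k=\operatorname{diag}(x^k)$, $y^k=y(x^k)$, $v^k=v(x^k)$ and $\gamma_k=\max_i x_i^kv_i^k$.

(2) Set $x^{k+1}=x^k-\alpha D_k^2v^k/\gamma_k$, that is,

$$x_i^{k+1}=x_i^k\left(1-\alpha\,\frac{x_i^kv_i^k}{\gamma_k}\right),\qquad i=1,\dots,n. \tag{3.1}$$

**Theorem 3.1.** *Under the standing assumptions, algorithm A is well defined and $\gamma_k>0$ for all $k$. The sequence $y^k$ converges to a vector $y^*$, and $v^*=\lim v^k=c-A^Ty^*$ satisfies*

$$v^*\ge0,\qquad (v^*)^Tx^*=0. \tag{3.2}$$

*Proof.* Let $x^k\in L$ be strictly positive, and suppose that $\gamma_k\le0$. By (2.2), Lemma 2.2 applies to $r=-D_k^2v^k$ and gives $v^k=0$. Then the objective is constant on $S$ by (2.1). This contradicts uniqueness, since $x^0>0$ and $m<n$ imply that $S$ has more than one point.

Hence $0<\gamma_k\le\|D_kv^k\|$. From (3.1) and (2.2) we get $Ax^{k+1}=b$ and

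$$x^{k+1}\ge(1-\alpha)x^k>0, \tag{3.3}$$

$$c^Tx^k-c^Tx^{k+1}=\frac{\alpha\|D_kv^k\|^2}{\gamma_k}\ge\alpha\|D_kv^k\|. \tag{3.4}$$

By induction, all iterates are defined, are strictly positive and lie in $L$. Since the objective is bounded below, (3.4) gives $\sum_k\|D_kv^k\|<\infty$.

Now apply (2.3) at the current point $x^k$ to the *next* estimate $y^{k+1}$, and use (3.3):

$$\boxed{\ \sigma\|y^k-y^{k+1}\|\le\|D_kv^{k+1}\|\le\frac{\|D_{k+1}v^{k+1}\|}{1-\alpha}.\ } \tag{3.5}$$

The right side is summable, so $y^k$ converges, and so does $v^k$.

Since $x_i^kv_i^k\to0$, we have $x_i^k\to0$ whenever $v_i^*\ne0$. If some $v_i^*$ were negative, the positive sequence $x_i^k$ would eventually be increasing by (3.1), and could not tend to zero. Thus $v^*\ge0$ and $(v^*)^Tx^k\to0$. Finally, (2.1) and the optimality of $x^*$ give $0\le(v^*)^Tx^*\le(v^*)^Tx^k$, which proves (3.2). ∎

## § 4. The Exact Solution

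This section adds the stopping tests and proves the main theorem. For an index set $\beta$, let $A_\beta$ be the matrix formed by the corresponding columns of $A$.

**Corollary 4.1.** *The set $\beta^*=\{i:x_i^*>0\}$ has $m$ elements, and $A_{\beta^*}$ is nonsingular. Moreover, $v_i^*=0$ for $i\in\beta^*$ and $v_j^*>0$ for $j\notin\beta^*$.*

*Proof.* By (3.2), $v^*$ vanishes on $\beta^*$. By condition F, there is an $m$-element set $\beta\subseteq\beta^*$ with $A_\beta$ nonsingular. For $j\notin\beta$, let $d$ be the solution of $Ad=0$ that has $d_j=1$ and vanishes outside $\beta\cup\{j\}$. Then $x^*+td$ is feasible for small $t>0$, so uniqueness gives

$$0<c^Td=(v^*)^Td=v_j^*.$$

In particular $j\notin\beta^*$, and therefore $\beta=\beta^*$. ∎

It follows that $y^*$, which is dual optimal by (3.2), is the solution of $A_{\beta^*}^Ty=c_{\beta^*}$. Hence the number

$$\mu=\min_{j\notin\beta^*}v_j^*>0$$

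depends only on $A$, $b$ and $c$.

**Algorithm A′.** Fix a tolerance $\varepsilon>0$. Run algorithm A, making the following two tests between steps (1) and (2).

(a) If there is a set $\beta$ of $m$ indices such that

$$|v_i^k|<\varepsilon\quad(i\in\beta),\qquad v_j^k>\varepsilon\quad(j\notin\beta), \tag{4.1}$$

form the system

$$A_\beta x_\beta=b,\qquad x_j=0\quad(j\notin\beta). \tag{4.2}$$

*Feasibility check:* if $A_\beta$ is nonsingular and the solution $x$ is nonnegative, return $x$ and stop.

(b) If $v_i^k\le\varepsilon$ for all $i$, report that the problem is unbounded and stop.

The algorithm printed in [10] is the same, except that it accepts the solution of (4.2) without the feasibility check.

**Theorem 4.2.** *Let the LP problem satisfy condition F and have a unique optimal solution $x^*$. Let $x^0>0$ be feasible, and let $\alpha\in(0,1)$.*

(i) *Let $0<\varepsilon<\mu$. At every sufficiently late iterate of algorithm A, exactly one set $\beta$ satisfies (4.1), and $x^*$ is the unique solution of the resulting system (4.2).*

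(ii) *There is an $\varepsilon_0>0$, depending on the problem, $x^0$ and $\alpha$, such that for $0<\varepsilon<\varepsilon_0$ algorithm A′ returns $x^*$ after finitely many iterations.*

(iii) *Assertion (ii) remains true without the feasibility check, unless some $v^k$ is nonnegative with exactly $m$ zero components. This exception cannot occur if $S$ is bounded.*

Part (i) is what the argument for Theorem 4.4 in [10] establishes. Parts (ii) and (iii) add that the algorithm does not stop earlier with a wrong answer.

*Proof.* (i) Since $v^k\to v^*$, Corollary 4.1 shows that for all large $k$ the set $\beta^*$ satisfies (4.1) and no other set does. By the same corollary, (4.2) then has the unique solution $x^*$.

(ii) The sequence $v^k$ does not depend on $\varepsilon$. Choose $k_1$ so that $v_j^k>\mu/2$ for all $j\notin\beta^*$ and $k\ge k_1$. Let $\varepsilon_0$ be the least of $\mu/2$ and the finitely many nonzero numbers $|v_i^k|$ with $k<k_1$. Take $0<\varepsilon<\varepsilon_0$.

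Every $v^k$ has a component greater than $\varepsilon$. For $k\ge k_1$ this follows from the choice of $k_1$, and for $k<k_1$ it follows from $\gamma_k>0$. So test (b) never stops the algorithm.

Suppose that (4.1) holds at iteration $k$. There are two cases.

- If $k\ge k_1$, then $\beta\subseteq\beta^*$. Hence $\beta=\beta^*$, and the output is $x^*$.
- If $k<k_1$, then $v^k$ is nonnegative and vanishes exactly on $\beta$. A nonnegative solution of (4.2) then has $(v^k)^Tx=0$, so it is optimal by (2.1) and equals $x^*$.

Thus $x^*$ is the only possible output, and by (i) the algorithm does stop.

(iii) The check was used only in the second case, where $v^k$ is nonnegative with exactly $m$ zeros. For such a $v^k$, (2.2) shows that $D_k^2v^k$ is a nonzero nonnegative vector in the null space of $A$. Hence $S$ is unbounded. ∎

**Remark 4.3.** The feasibility check cannot be dropped in general. Consider

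$$\text{Minimize } 9x_2+x_3\quad\text{subject to}\quad x_1+x_2-x_3=-1,\quad x\ge0.$$

Condition F holds because $AD^2A^T=\|x\|^2\ge1$ on $S$. The objective equals $1+x_1+10x_2$ on $S$, so $x^*=(0,0,1)^T$ is the unique optimum.

At $x^0=(1,1,3)^T$ we have $y^0=0$ and $v^0=(0,9,1)^T$. For every $\varepsilon<1$, test (4.1) immediately selects $\beta=\{1\}$, and (4.2) gives the infeasible point $(-1,0,0)^T$. For $\varepsilon\ge1$, the test never selects $\beta^*=\{3\}$, because $v_1(x)=(x_3^2-9x_2^2)/\|x\|^2<1$ for $x>0$. From this starting point, the unchecked algorithm therefore fails for every tolerance.

**Remark 4.4.** The second-order estimates of [10, Theorems 2.1 and 2.2] were not needed above, but they also follow without a series expansion. Substituting $c=A^Ty^*+v^*$ in the definition of $y(x)$ gives

$$y(x)-y^*=(AD^2A^T)^{-1}AD^2v^*.$$

By (3.2), $x_i^2v_i^*=(x_i-x_i^*)^2v_i^*$ for every $i$. With $\sigma$ as in the proof of Theorem 2.1, we obtain

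$$\|y(x)-y^*\|\le\sigma^{-2}\|A\|\,\|v^*\|\,\|x-x^*\|^2\qquad(x\in L).$$

The same bound, multiplied by $\|A\|$, holds for $\|v(x)-v^*\|$. The set $L$ contains all feasible points near $x^*$, since $x^0\ne x^*$ by Corollary 4.1 and so $c^Tx^0>c^Tx^*$.
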